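# CONDITIONAL DIFFUSION BEYOND THE KERNEL BARRIER: FROM LAZY TRAINING TO ACCURATE SAMPLING UNDER INVERTIBLE LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wide network trained in the lazy regime is a kernel predictor, and with polynomial resources it captures only the low-degree part of a high-dimensional target. We prove that a conditional diffusion model built from such a network can escape this barrier. Let $Y\sim N(0,I_d)$ and $X_0=g(P(Y),\Xi)$. Here $P$ consists of a fixed number of unknown linear forms ($k=1$) or spread-out harmonic polynomials of degree $k$. The link $g$ is a fixed unknown invertible map satisfying smoothness and tail conditions, and $\Xi$ is an optional Gaussian latent variable. For small $\varepsilon\ge d^{-1/C}$, we train a deep ReLU denoiser of polynomial width by gradient descent on $d^k\varepsilon^{-C}\log d$ samples. It stays uniformly close to its kernel limit, yet the ordinary reverse sampler lands within $\varepsilon$ of the conditional support with probability $1-\varepsilon$. Without the latent variable, its averaged total-variation error at a stopping time $t_0\asymp\varepsilon^5$ is at most $\varepsilon$, although its integrated score error stays bounded away from zero for every non-affine link. For one explicit neuron with $k=1$, every kernel regression method needs $d^{\varepsilon^{-c}}$ samples to reach root-mean-square error $\varepsilon$. The mechanism is that a low-degree denoiser learns a Newton step for the equation linking data and condition, and the sampler iterates that step.

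## 1 INTRODUCTION

A conditional diffusion model makes a prediction by calling one trained network many times, feeding each state back as the next input. Most of the theory treats this loop as a source of error. Sampling error is bounded by the score error accumulated over all noise levels (Chen et al., 2023; Benton et al., 2024), and the score error is then bounded as in regression (Fu et al., 2024).

Anonymous (2026) completed this program for a finite deep ReLU denoiser trained in all layers by gradient descent. That analysis couples the network to its neural tangent kernel (NTK; Jacot et al., 2018) and holds the dimension fixed. When the condition is high-dimensional, the coupling itself becomes an obstacle. Kernel regression needs about $d^j$ samples to learn degree $j$ (Ghorbani et al., 2021), and fixed features cannot efficiently learn even one neuron (Yehudai & Shamir, 2019; Kamath et al., 2020). At high noise, denoising is essentially regression of the data on the condition, so a lazy denoiser meets the same barrier. We therefore ask:

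*When the denoiser is a kernel predictor, is the conditional sampler limited to what kernel regression can learn?*

**Our answer.** It is not, and the gap can be superpolynomial. Suppose that $X_0=g(P(Y))$, with Gaussian $Y$, degree-$k$ features $P$ and an invertible link $g$ as in Assumptions 3.1 and 3.2. We use the architecture, loss, optimizer and sampler of Anonymous (2026), changing only the input normalization and the hyperparameters. For $d^{-1/C}\le\varepsilon\le1/C$, Theorem 1 gives
$$
\mathbb E_Y\mathrm{TV}\big(p_{t_0}(\cdot\mid Y),\widehat p_{t_0}(\cdot\mid Y)\big)\le\varepsilon
\qquad\text{from}\qquad N=d^k\varepsilon^{-C}\log d
$$
samples, where $t_0\asymp\varepsilon^5$. The power of $d$ is that of the number of coefficients in $P$, whatever the degree needed to approximate $g$. For a smoothed leaky-ReLU neuron and $\varepsilon=d^{-\theta}$ with small $\theta>0$, this is $d^{1+O(\theta)}$ samples. By Theorem 2, every kernel regression method needs $\exp(d^{\Omega(\theta)})$.

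**Technical approach.** The trained denoiser is nearly affine in $P(y)$, but its coefficients depend freely on the noisy state $x$. At low noise, conditioning on $x$ confines $P(Y)$ to a small neighborhood of $h(x)$, where $h=g^{-1}$. Least squares therefore fits the tangent to $g$ there:
$$
\widehat f(x,y,t)\approx x-Dh(x)^{-1}\big(h(x)-P(y)\big).\tag{1}
$$
This is a Newton step for the equation $h(x)=P(y)$. The reverse sampler takes damped steps of this form, and they erase the errors made at high noise.

**Contributions.**

1. **Accurate sampling from a lazy denoiser.** We prove the guarantee above for a finite network and a discrete sampler. When the data also depend on a Gaussian latent variable, we prove that the samples reach the correct conditional support.
2. **A separation from regression.** For an explicit neuron, neither a kernel method nor the same lazy network used as a regressor has a comparable guarantee. The target is deterministic, so multimodality plays no role in the advantage.
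3. **An analysis that tolerates a wrong score.** For non-affine deterministic targets, the integrated score error of the trained model is bounded below by a constant. We instead identify the denoiser away from the training distribution and show that its sampler corrects itself.

Table 1: Scope of related guarantees. The rows concern different data models.

| Work | Conditional diffusion | Lazy network | High-dimensional polynomial bound | Error criterion |
|---|---|---|---|---|
| Han et al. (2024) | × | ✓ | × | Score error |
| Anonymous (2026) | ✓ | ✓ | × | Stopped TV, through score error |
| Z. Wang et al. (2024) | × | × | ✓ | Regression error |
| This work | ✓ | ✓ | ✓ | Support; stopped TV if deterministic |

## 2 PROBLEM SETUP: LAZY DENOISING WITH A HIGH-DIMENSIONAL CONDITION

**Data and forward diffusion.** Fix integers $1\le r\le p$. We observe $N$ independent copies of $(X_0,Y)$, where
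$$
Y\sim N(0,I_d),\qquad \Xi\sim N(0,I_{p-r}),\qquad X_0=g(P(Y),\Xi)\in\mathbb R^p .
$$
The latent variable $\Xi$ is independent of $Y$ and is absent when $p=r$. The map $P:\mathbb R^d\to\mathbb R^r$ and the bijection $g$ of $\mathbb R^p$ are unknown. Let $h$ denote the first $r$ coordinates of $g^{-1}$. The conditional law $\mu_y$ of $X_0$ has support $\{x:h(x)=P(y)\}$.

Put $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. Given the clean pair, $X_t\sim N(\alpha_tX_0,\sigma_t^2I_p)$, and $p_t(\cdot\mid y)$ is the law of $X_t$ given $Y=y$. A denoiser $f$ defines the score
$$
s_f(x,y,t)=\frac{\alpha_tf(x,y,t)-x}{\sigma_t^2}.
$$

**Training times and frozen data.** Given $\varepsilon$, choose any $T\in[1,\log(1/\varepsilon)]$ and set
$$
\kappa=\varepsilon^2,\qquad t_j=T(1-\kappa)^{M-j},\qquad \Delta_j=t_j-t_{j-1}=\kappa t_j .
$$
Here $M=O(\varepsilon^{-2}\log(1/\varepsilon))$ is the least integer for which $t_0\le\varepsilon^5$. Each clean pair is noised once, at a time drawn from $t_1,\dots,t_M$ with probabilities $\pi_j\propto\Delta_j\alpha_{t_j}^2/\sigma_{t_j}^4$. All $\pi_j$, $\Delta_j$, $\alpha_{t_j}$ and $\sigma_{t_j}$ are bounded below by a fixed power of $\varepsilon$.

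**Labels and network inputs.** For a parameter $\beta\in(0,1)$, the network reads the unit vector
$$
v=\big(\sqrt{1-\beta}\,\psi,\ \sqrt\beta\,\omega\big),\qquad \psi=\frac{(x,t,1)}{|(x,t,1)|},\qquad \omega=\frac y{|y|}.
$$
The labels are the coordinates of $X_0/N$, clipped to $[-1,1]$.

**Network and training.** Each output coordinate has its own bias-free ReLU network of depth $L\ge3$. Its $L-1$ hidden layers have width $m$ and the form $u\mapsto\sqrt{2/m}\,\mathrm{ReLU}(Wu)$, and its readout is linear. All weights start as independent standard Gaussians, and the initial function is subtracted from the output.

All layers take $R_\star$ full-batch gradient steps of size $\eta=1/(4L)$ on half the mean squared error. The training horizon is $H=\eta R_\star$. Multiplying the outputs by $N$ gives the denoiser $\widehat f$.

The limiting NTK is $\Theta(\langle v,v'\rangle)$, with $\Theta(1)=L$. Let $\mathcal H$ be the space of $\mathbb R^p$-valued functions with coordinates in its reproducing kernel Hilbert space (RKHS). Let $f^\infty\in\mathcal H$ be the result of the same gradient steps for this kernel, started at zero with labels $X_0$.

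**Conditional sampling.** Given $y$, draw $\widehat X_M\sim N(0,I_p)$ and iterate
$$
\widehat X_{j-1}=e^{\Delta_j}\widehat X_j+2(e^{\Delta_j}-1)\,s_{\widehat f}(\widehat X_j,y,t_j)+\xi_j,\qquad \xi_j\sim N\big(0,(e^{2\Delta_j}-1)I_p\big),\tag{2}
$$
with independent noises. The law of $\widehat X_0$ is $\widehat p_{t_0}(\cdot\mid y)$.

## 3 ASSUMPTIONS

**Assumption 3.1 (Polynomial features).** *Fix $k\ge1$ and $a\in(0,1/4]$. Each feature is $P_i(y)=\langle T_i,y^{\otimes k}\rangle$ for a symmetric traceless tensor $T_i$, and $\mathbb E[P_i(Y)P_j(Y)]=\delta_{ij}$. For $1\le j<k$, the $d^j\times d^{k-j}$ flattening of every $T_i$ has operator norm at most $d^{-a}$.*

For $k=1$, this allows any $r$ orthonormal linear forms. For $k=2$, it allows traceless quadratic forms with no dominant eigenvalue. For general $k$ and large $d$, one example is a normalized sum of $\lfloor d/k\rfloor$ products over disjoint blocks of coordinates, in an unknown orthonormal basis. Nichani et al. (2023) and Z. Wang et al. (2024) study spread-out features of this kind.

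**Assumption 3.2 (Invertible link).** *The map $g$ does not depend on $d$, and both $g$ and $g^{-1}$ are Lipschitz. For some $K\ge1$:*

1. *$h$ is $C^1$ and $\|Dh(x)-Dh(x')\|\le K|x-x'|/(1+|x|)$ for all $x,x'$;*
2. *$\frac12|g^{-1}|^2-W$ is bounded for some $C^2$ function $W$ with $K^{-1}I\preceq\nabla^2W\preceq KI$.*

Beyond local smoothness, the two numbered conditions restrict only the tails. Every $C^2$ diffeomorphism that agrees with an invertible affine map outside a compact set qualifies. So do $z\mapsto z+\tanh z$ and the smoothed leaky ReLU
$$
g_*(z)=\begin{cases}z,&z\le0,\\ z+z^2/2,&0\le z\le1,\\ 2z-1/2,&z\ge1.\end{cases}
$$
The supports of these conditional laws move with $y$, so they lie outside the relative-regularity class of Anonymous (2026).

## 4 MAIN RESULTS

**Theorem 1 (Accurate conditional samples from lazy training).** *Suppose Assumptions 3.1 and 3.2 hold, and fix $L\ge3$. There is a constant $C$, depending only on $g,r,k,a,L$, with the following property. Let*
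$$
d^{-1/C}\le\varepsilon\le1/C,\qquad N\ge d^k\varepsilon^{-C}\log d,\qquad m\ge N^C,
$$
*and choose $\beta$ and $R_\star\le d^k\varepsilon^{-C}$ as in Section B. With probability at least $1-\varepsilon$ over the training data and initialization, the following statements hold.*

1. ***The network is lazy:*** $\sup|\widehat f-f^\infty|\le\varepsilon$.
2. ***Samples satisfy the condition.*** *For a fresh $Y$ and fresh sampler noise,*
$$\mathbb P\big(\mathrm{dist}(\widehat X_0,\operatorname{supp}\mu_Y)>\varepsilon\big)\le\varepsilon .$$
3. ***The conditional law is accurate.*** *If $p=r$, then*
$$\mathbb E_Y\mathrm{TV}\big(p_{t_0}(\cdot\mid Y),\widehat p_{t_0}(\cdot\mid Y)\big)\le\varepsilon .$$
4. ***The score is inaccurate.*** *If $p=r$ and $g$ is not affine, then*
$$\sum_{j=1}^M\Delta_j\,\mathbb E\big|s_{\widehat f}(X_{t_j},Y,t_j)-\nabla\log p_{t_j}(X_{t_j}\mid Y)\big|^2\ge1/C .$$

*Statements 2–4 also hold with $f^\infty$ in place of $\widehat f$.*

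Statement 4 shows that the usual bound through integrated score error cannot certify statement 3. When $k=1$, the restriction $\varepsilon\ge d^{-1/C}$ can be removed, at the cost of a larger $C$, by padding $Y$ with independent Gaussian coordinates.

**Theorem 2 (The barrier for regression).** *Let $X_0=g_*(\langle u,Y\rangle)$ with $|u|=1$. There is an absolute $c>0$ such that the following holds for all sufficiently small $\varepsilon\ge1/d$, with $Q=d^{\varepsilon^{-c}}$.*

1. *Let $u$ be uniform on the sphere, and let $\mathcal V$ be a random subspace of $L^2(N(0,I_d))$, independent of $u$ and of dimension at most $Q$. Then*
$$\mathbb E_{u,\mathcal V}\inf_{f\in\mathcal V}\mathbb E_Y|f(Y)-X_0|^2>\varepsilon^2 .$$
2. *Let $f$ have squared norm at most $Q$ in the RKHS of a continuous dot-product kernel on $\mathbb S^{d-1}$ with diagonal at most $L$. Then, for every $u$,*
$$\mathbb P\big(|f(Y/|Y|)-X_0|>2\varepsilon,\ |\langle u,Y\rangle|\le1\big)>2\varepsilon .$$

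Part 1 covers regression with any fixed kernel and at most $Q$ samples, because the span of the kernel sections at the sample inputs is independent of $u$. Theorem 1 applies with $p=r=k=1$. Run it at accuracy $\varepsilon^3$ and truncate the output at $\pm\log(1/\varepsilon)$. This gives mean squared error at most $\varepsilon^2$ from $d\,\varepsilon^{-O(1)}\log d$ samples.

Part 2 makes the comparison in probability, and it remains valid if the regressor is truncated too. Kernel gradient descent has squared norm at most $H$ times the mean squared label. Hence the same lazy network, used as a regressor, needs a horizon of order $d^{\varepsilon^{-c}}$ however many samples it receives.

## 5 PROOF OVERVIEW: FROM LOW-DEGREE DENOISING TO NEWTON'S METHOD

### 5.1 The best affine denoiser

Define a *reference model* by replacing $P(Y)$ with $G\sim N(0,I_r)$. In this model, let $\rho_t$ be the density of $X_t$, and let $\mathbb E_{x,t}$ denote conditioning on $X_t=x$. Put
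$$
\bar x=\mathbb E_{x,t}X_0,\qquad \bar z=\mathbb E_{x,t}G,\qquad \Sigma=\mathrm{Cov}_{x,t}(G),\qquad B=\mathrm{Cov}_{x,t}(X_0,G)\Sigma^{-1}.
$$
The least-squares denoiser among those affine in the feature vector $z$ is
$$
f^{\rm aff}(x,z,t)=\bar x+B(z-\bar z).
$$
Lemma C.1 shows that $Dh(\bar x)B=I+O(\sigma_t)$, which is the precise form of (1).

### 5.2 Self-correction of the sampler

At small times, each sampler step multiplies the residual $h(x)-z$ by about $1-\kappa$. The noise scale shrinks only by $\sqrt{1-\kappa}$, so early errors fall below it. Set $\Lambda=C_0\sqrt{\log(1/\varepsilon)}$ for a sufficiently large constant $C_0$.

**Proposition 5.1 (The affine sampler).** *Let $\varepsilon$ be small and $|z|\le\Lambda$. Let $(x_j)$ be the chain (2) driven by $f^{\rm aff}(\cdot,z,\cdot)$. With probability at least $1-\varepsilon^2$,*
$$
|x_j|\le C\Lambda\ \text{ for all }j,\qquad |h(x_j)-z|\le C\Lambda^2\sqrt{t_j}\ \text{ whenever }t_j\le1.\tag{3}
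$$
*If $p=r$, the law of $x_0$ is within $C\Lambda^4\varepsilon^{5/4}$ of $N(\alpha_{t_0}g(z),\sigma_{t_0}^2I)$ in total variation.*

### 5.3 Identifying the denoiser away from the data

The sampler can visit pairs $(x,y)$ that almost never occur in training. We therefore measure the distance to $f^{\rm aff}$ with $y$ drawn independently of $x$:
$$
D_{x,t}(f)^2=\mathbb E_Y\big|f(x,Y,t)-f^{\rm aff}(x,P(Y),t)\big|^2 .
$$
The kernel's limitation is useful here. At our horizon, $f^\infty(x,\cdot,t)$ is close to a polynomial of degree $k$. Such a polynomial is stably determined by its values on the thin set where $P(y)\approx h(x)$ (Lemma D.3). Small excess risk thus controls $D_{x,t}$.

### 5.4 Completing the sampling bound

We approximate $f^{\rm aff}$ by an element of $\mathcal H$ with squared norm $d^k\varepsilon^{-C}$. An oracle inequality with leading constant one then gives small excess risk, even though the model is misspecified. Finally, we couple the learned and affine samplers one step at a time.

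## 6 CONCLUSION

For invertible links applied to spread-out polynomial features of a Gaussian condition, the dimension exponent of lazy diffusion is set by the features alone. Iterating a kernel denoiser can therefore be superpolynomially more efficient than kernel regression.

The exponent $C$ depends on the link and is not optimized. When $p>r$, we prove accuracy of the support only, not of the law on that support. Invertibility is essential to our argument: for an even scalar link, the slope $B$ vanishes.

## APPENDIX CONTENTS AND OVERVIEW

Section A discusses earlier work. Section B proves Theorem 1 from the sampler analysis in Section C and the learning bounds in Section D. Section E proves Theorem 2.

Constants $c,C$ may change between lines and depend only on $g,r,k,a,L$. They do not depend on the calibration exponents $c_1,\dots,c_5$ of Section B. We always take $\varepsilon$ sufficiently small in terms of all these quantities.

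## A RELATED WORK AND DETAILED COMPARISONS

**Lazy diffusion models.** Han et al. (2024) and Anonymous (2026) bound the score error of gradient-trained networks by coupling them to kernels. Zhou et al. (2026) develop a related coupling for deep regression. Latourelle-Vigeant et al. (2026) and Kim & Lee (2026) study generalization and memorization of lazy or random-feature diffusion models. R. Wang (2026) proves polynomial barriers for the score error of kernel denoisers and overcomes them by learning a hidden direction; see also Bardone et al. (2026). The preprint arXiv:2612.27425 separates the cost of learning a distribution from that of learning its score. Our separation concerns a single trained model, whose denoiser remains behind the kernel barrier while its sampler passes it.

**Learning composite targets.** Transforming the response or reversing the regression is classical (Breiman & Friedman, 1985; Li, 1991), as is learning with an unknown monotone link (Kalai & Sastry, 2009). Damian et al. (2025) give sharp spectral methods for Gaussian multi-index models. Z. Wang et al. (2024), extending Nichani et al. (2023), learn polynomial links of a degree-$k$ feature from $\widetilde O(d^k)$ samples with feature-learning networks, and they do not need invertibility. The power $d^k$ is thus known for related targets. Our contribution is that a fixed kernel attains it once it is placed inside a diffusion sampler.

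**The value of iteration.** Malach (2024) shows that linear autoregressive predictors become powerful when intermediate steps are supervised. Our training data contain no such steps. Pan et al. (2025) report experiments attributing the advantage of generative control policies to noise injection and iterative computation. Permenter & Yuan (2024) interpret sampling as optimization, and Song et al. (2023) build pseudoinverse guidance from a known measurement operator. The global convergence of Newton's flow goes back to Smale (1976), among others. Here the Newton step arises from least squares with an unknown equation.

**Sources of the tools.** Lemma D.1 uses the Malliavin–Stein method (Nourdin & Peccati, 2012). It is a quantitative relative of the independence results of Nourdin & Rosiński (2014) and of the approximate Stein lemma of Z. Wang et al. (2024). Theorem 2 uses standard dimension and harmonic arguments (Kamath et al., 2020; Ghorbani et al., 2021).

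## B PROOF OF THE MAIN RESULT AND PARAMETER CALIBRATION

### B.1 The finite-width comparison

We import one result about neural training.

**Fact B.1** (Anonymous, 2026, Corollaries C.9 and C.11, Proposition C.10 and Theorem C.12, in their supremum-norm form). *Fix a sample on $\mathbb S^{d_0-1}$ with labels in $[-1,1]$, and let $\gamma,\delta\in(0,1)$. Put $\nu=1+d_0L\log(em)+\log(64Lp/\delta)$. Suppose $m\ge C_L\nu^3(1+H)^{13}\gamma^{-6}$. Then, with probability at least $1-\delta$, each of the $p$ trained centered networks is within $2\gamma$ of its limiting-kernel gradient-descent predictor, uniformly on the sphere.*

### B.2 Local losses and calibration

Let $\varphi_t$ be the density of $N(0,\sigma_t^2I_p)$. Define
$$
\mathcal L_{x,t}(f)=\mathbb E\big[\varphi_t(x-\alpha_tX_0)\,|f(x,Y,t)-X_0|^2\big],\qquad
\mathcal L^\star_{x,t}=\rho_t(x)\,\mathbb E_{x,t}|f^{\rm aff}(x,G,t)-X_0|^2 .
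$$
The first expectation uses the actual model, and the second uses the reference model. The population training risk is $\mathcal R(f)=\sum_j\pi_j\int\mathcal L_{x,t_j}(f)\,dx$.

Choose $c_1,\dots,c_5$ in this order, each large in terms of its predecessors, and take
$$
\tau=\varepsilon^{c_1},\qquad n=\lceil\varepsilon^{-c_2}\rceil,\qquad \beta=\frac1{2n},\qquad R_\star=\lceil d^k\varepsilon^{-c_3}\rceil,
$$
$$
N\ge d^k\varepsilon^{-c_4}\log d,\qquad d\ge\varepsilon^{-c_5}.
$$
In particular, we arrange $d^{-a}\le\tau^4$. Lemma D.1, applied to a Lipschitz cutoff, gives
$$
\mathbb P(|P(Y)|>s)\le Ce^{-cs^2}+Cd^{-a}.\tag{4}
$$
Let $R_1=C\Lambda$ be the radius in (3). By (4), we can take $R_2=C\sqrt{\log(1/\tau)}\in[R_1,1/\varepsilon]$ such that $\mathbb P(|X_t|>R_2)\le C\tau^4$ for every $t$. Put
$$
\mathcal R^\star=\sum_j\pi_j\int_{|x|\le R_2}\mathcal L^\star_{x,t_j}\,dx .
$$
Comparing $f^{\rm aff}$ with the zero predictor shows that $\mathcal R^\star\le C$.

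### B.3 Proof of Theorem 1

*Step 1: laziness.* Since $\mathbb E|X_0|^2\le C$, no label is clipped except with probability $C/N$. Apply Fact B.1 with $d_0=d+p+2$, $\delta=\tau$ and $\gamma=\tau/(2pN)$. Its hypothesis holds for $m\ge N^C$, because $N\ge\max\{d,H,1/\tau\}$. Kernel gradient descent is linear in the labels, so
$$
\sup|\widehat f-f^\infty|\le\tau.\tag{5}
$$

*Step 2: identification.* Lemmas D.4 and D.5 give, with probability at least $1-\tau$,
$$
\|f^\infty\|_{\mathcal H}^2\le CH\le d^{k+1/2},\qquad \mathcal R(f^\infty)\le\mathcal R^\star+C\tau .
$$
The events of Steps 1 and 2 together have probability at least $1-\varepsilon$.

Let $\lambda(x)$ and $\zeta$ be as in Lemma D.3. For large $c_5$, we have $\zeta\le\lambda(x)/2$ on the ball $|x|\le R_2$, and $\zeta$ times the volume of this ball is at most $\tau$. On this ball, that lemma gives
$$
\mathcal L_{x,t_j}(f^\infty)\ge\mathcal L^\star_{x,t_j}+\tfrac12\lambda(x)D_{x,t_j}(f^\infty)^2-\zeta.\tag{6}
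$$
Integrate (6) and discard the nonnegative loss outside the ball. On $|x|\le R_1$, we have $\pi_j\lambda(x)\ge\varepsilon^C$. Hence, using (5),
$$
\sum_{j=1}^M\int_{|x|\le R_1}D_{x,t_j}(f)^2\,dx\le\varepsilon^{-C}\tau\qquad\text{for }f\in\{f^\infty,\widehat f\}.\tag{7}
$$

*Step 3: coupling.* Fix $y$. Start the sampler driven by $f$ and the affine sampler with $z=P(y)$ at the same point. While they agree, couple their transitions maximally. From a common state $x$ at step $j$, the transitions are Gaussians with equal covariance. They separate with probability at most
$$
\varepsilon^{-C}\,|f(x,y,t_j)-f^{\rm aff}(x,P(y),t_j)|.
$$
For every $y$, each state of the affine chain has density at most $\varepsilon^{-C}$, because its last increment is Gaussian.

By (4) and Proposition 5.1, both $|P(Y)|\le\Lambda$ and (3) hold except with probability $3\varepsilon^2$. Averaging over $Y$, the chains therefore separate with probability at most
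$$
3\varepsilon^2+\varepsilon^{-C}\sum_j\int_{|x|\le R_1}D_{x,t_j}(f)\,dx\le3\varepsilon^2+\varepsilon^{-C}\sqrt\tau\le4\varepsilon^2 .
$$
Here we used Cauchy–Schwarz, (7) and a large $c_1$.

Since $g$ is Lipschitz, (3) gives $\mathrm{dist}(x_0,\operatorname{supp}\mu_y)\le C\Lambda^2\sqrt{t_0}\le\varepsilon$. This proves statement 2. If $p=r$, Proposition 5.1 bounds the averaged total variation by $C\varepsilon^2+C\Lambda^4\varepsilon^{5/4}\le\varepsilon$. This proves statement 3.

*Step 4: score error.* If $p=r$, the true denoiser is $g(P(y))$. The integrated score error of $f$ is therefore
$$
\sum_j\Delta_j\frac{\alpha_{t_j}^2}{\sigma_{t_j}^4}\int\mathcal L_{x,t_j}(f)\,dx .
$$
The reference posterior has full support. So if $g$ is not affine, the continuous function $\mathcal L^\star_{x,t}$ has a positive minimum on $\{|x|\le1\}\times[1/2,1]$. Restrict the sum and integral to this set and apply (6) and (5). This proves statement 4. ∎

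## C THE AFFINE DENOISER AND ITS SAMPLER

### C.1 Posterior estimates

**Lemma C.1.** *For all $x$ and $t>0$, with $\alpha=\alpha_t$ and $\sigma=\sigma_t$:*

1. *$|\bar x-\alpha x|\le C(\sigma+\sigma^2|x|)$ and $|\bar z-h(\bar x)|\le C\sigma^2$.*
2. *$\Sigma\succeq c\sigma^2I$, $\|B\|\le C$ and $\|Dh(\bar x)B-I_r\|\le C\sigma$.*
3. *The functions $\bar x$, $\bar z$ and $B$ are $(C/\sigma)$-Lipschitz in $x$.*
4. *$\rho_t(x)\ge ce^{-C|x|^2}$.*

*In particular, $|f^{\rm aff}(x,z,t)|\le C(1+|x|+|z|)$.*

*Proof.* The Jacobian determinant of $g^{-1}$ is bounded above and below in absolute value. So the reference density of $X_0$ is within constant factors of $e^{-W}$. It dominates a constant multiple of a centered Gaussian density, and noising that Gaussian proves item 4.

The posterior density is within constant factors of the normalized version of $e^{-\Psi}$, where
$$
\Psi(u)=W(u)+\frac{|x-\alpha u|^2}{2\sigma^2},\qquad K^{-1}I\preceq\sigma^2\nabla^2\Psi\preceq KI .
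$$
Let $u_0$ minimize $\Psi$. The posterior density then lies between $c\sigma^{-p}e^{-C|u-u_0|^2/\sigma^2}$ and $C\sigma^{-p}e^{-c|u-u_0|^2/\sigma^2}$. Thus $|\bar x-u_0|\le C\sigma$, and the central moments of $X_0$ and $G$ of order $i\le4$ are $O(\sigma^i)$. Since $\nabla\Psi(\alpha x)=\nabla W(\alpha x)-\alpha x$, strong convexity gives $|u_0-\alpha x|\le C\sigma^2(1+|x|)$. This proves the first bound in item 1.

The posterior density of $g^{-1}(X_0)$ is at least $c\sigma^{-p}$ on a ball of radius $\sigma$. Hence $\Sigma\succeq c\sigma^2I$, and so $\|B\|\le C$.

Put $J=Dh(\bar x)$. Taylor's formula gives
$$
G=h(\bar x)+J(X_0-\bar x)+O(|X_0-\bar x|^2).
$$
Taking the mean completes item 1. Taking the covariance with $G$ gives $\Sigma=J\,\mathrm{Cov}_{x,t}(X_0,G)+O(\sigma^3)$. Multiplying by $\Sigma^{-1}$ completes item 2.

Finally, $\nabla_x\mathbb E_{x,t}\phi=\alpha\sigma^{-2}\mathrm{Cov}_{x,t}(\phi,X_0)$. The posterior means therefore have derivatives $O(1)$. Derivatives of posterior covariances are $\alpha\sigma^{-2}$ times third central moments, so they are $O(\sigma)$. Item 3 follows. ∎

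### C.2 Proof of Proposition 5.1

*Step 1: a Gaussian event.* Define
$$
o_M=x_M,\qquad o_{j-1}=(2-e^{\Delta_j})o_j+\xi_j,\qquad S_j=\sum_{i\le j}\xi_i .
$$
These are centered Gaussian vectors. The coordinates of $o_j$ have variance at most $3$, by induction, and those of $S_j$ have variance at most $3t_j$. For large $C_0$, a union bound shows that $|o_j|\le\Lambda$ and $|S_j|\le\Lambda\sqrt{t_j}$ for all $j$, with probability at least $1-\varepsilon^2$. Steps 2–4 are deterministic on this event.

*Step 2: large times.* For $t>1$, Lemma C.1 gives
$$
|s_{f^{\rm aff}}+x|=\sigma_t^{-2}\,|\alpha_tf^{\rm aff}-\alpha_t^2x|\le Ce^{-t}(\Lambda+|x|).
$$
Hence, when $t_j>1$,
$$
|x_{j-1}-o_{j-1}|\le|x_j-o_j|+C\Delta_je^{-t_j}\big(\Lambda+|x_j-o_j|\big).
$$
Since $\sum_j\Delta_je^{-t_j}\le1$, Grönwall's inequality gives $|x_j|\le C\Lambda$ up to and including the first step with $t_j\le1$.

*Step 3: the Newton recursion.* For $t_j\le1$, remove the noise by setting $w_j=x_j+S_j$, and put $e_j=h(w_j)-z$. Fix one step, drop its index, and mark the next iterate by $+$. Let $s=\sqrt t\,(\Lambda+|w|)$. Lemma C.1 gives
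$$
|x-w|+|\bar x-w|+|\bar z-h(w)|+t\big(|x|+|f^{\rm aff}|\big)\le Cs .
$$
Because $2(e^{\kappa t}-1)/\sigma_t^2=\kappa(1+O(t))$, the update (2) becomes
$$
w^+-w=\kappa(f^{\rm aff}-x)+O(\kappa s)=-\kappa Be+O(\kappa s).\tag{8}
$$
Assumption 3.2 and Lemma C.1 also give
$$
\|Dh(w)B-I\|\le\frac{Cs}{1+|w|}.
$$
Since $|e|\le C(\Lambda+|w|)$, the Taylor remainder of $h$ between $w$ and $w^+$ is at most
$$
\frac{K|w^+-w|^2}{1+|w|}\le C\kappa^2\Lambda(|e|+s).
$$
For small $\varepsilon$ we have $C\kappa\Lambda\le1/4$, and therefore
$$
|e^+|\le\Big(1-\frac{3\kappa}4\Big)|e|+C\kappa s\Big(1+\frac{|e|}{1+|w|}\Big).\tag{9}
$$

*Step 4: confinement and contraction.* Let $V=|w|+C_1|e|$, where $3C_1/4\ge\sup\|B\|$. There are two cases.

- If $|w|\ge\Lambda$, then $s\le2\sqrt t\,|w|$ and $|e|\le C|w|$. Equations (8) and (9) give $V^+\le(1+C\kappa\sqrt t)V$.
- If $|w|<\Lambda$, then (8) gives $|w^+|\le C\Lambda$, and so $V^+\le C\Lambda$.

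Since $\sum_{t_j\le1}\kappa\sqrt{t_j}\le2$, we obtain $V\le C\Lambda$ throughout.

Now $s\le C\Lambda\sqrt t$. Divide (9) by $\sqrt{t^+}=\sqrt{(1-\kappa)t}$ to get
$$
\frac{|e^+|}{\sqrt{t^+}}\le\Big(1-\frac\kappa8\Big)\frac{|e|}{\sqrt t}+C\kappa\Lambda^2 .
$$
This ratio starts below $C\Lambda$, so it stays below $C\Lambda^2$. Together with $|x_j-w_j|\le\Lambda\sqrt{t_j}$, this proves (3).

*Step 5: total variation when $p=r$.* Suppose that $x$ satisfies both bounds in (3) at a time $t\le1$. Then $|g(z)-\bar x|\le C\Lambda^2\sqrt t$. With $J=Dh(\bar x)$, Taylor's formula and Lemma C.1 give
$$
J(g(z)-\bar x)=z-h(\bar x)+O(\Lambda^4t),\qquad J(f^{\rm aff}-\bar x)=z-h(\bar x)+O(\Lambda^2t).
$$
The matrix $J^{-1}$ is bounded, so
$$
|f^{\rm aff}(x,z,t)-g(z)|\le C\Lambda^4t.\tag{10}
$$

Let $t_*$ be the largest grid time not exceeding $\sqrt{t_0}$. Consider two modifications of the chain at times $t_j\le t_*$. The first uses the denoiser $g(z)$ only at states that violate (3). It coincides with the affine chain with probability at least $1-\varepsilon^2$. The second uses $g(z)$ at every state.

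By (10), the transition means of the two modifications differ by at most $C\Lambda^4\Delta_j$, and their common variance is at least $2\Delta_j$. The chain rule bounds their relative entropy by $C\Lambda^8t_*$. By Pinsker's inequality, their total-variation distance is at most $C\Lambda^4t_0^{1/4}$.

In the second modification, $u_j=x_j-\alpha_{t_j}g(z)$ satisfies the linear recursion
$$
u_{j-1}=b_ju_j+\xi_j,\qquad b_j=e^{\Delta_j}-\frac{2(e^{\Delta_j}-1)}{\sigma_{t_j}^2}=1-\kappa+O(\kappa t_j).
$$
Thus $b_1\cdots b_j=(t_0/t_j)(1+O(t_*))$ for $t_j\le t_*$. Condition on a state at time $t_*$ that satisfies (3), so that $|u|\le C\Lambda^2\sqrt{t_*}$ there. Then $u_0$ is an isotropic Gaussian. Its mean has norm at most $C\Lambda^2t_0/\sqrt{t_*}$, and its coordinate variance is
$$
(1+O(t_*))\sum_{j\ge1,\ t_j\le t_*}2\kappa t_j\frac{t_0^2}{t_{j-1}^2}
=(1+O(t_*))\frac{2t_0}{1-\kappa}\Big(1-\frac{t_0}{t_*}\Big).
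$$
Its total-variation distance from $N(0,\sigma_{t_0}^2I)$ is therefore at most $C(\Lambda^2t_0^{1/4}+\kappa)$. Adding the errors, with $t_0\le\varepsilon^5$ and $\kappa=\varepsilon^2$, finishes the proof. ∎

## D KERNEL APPROXIMATION AND POPULATION LEARNING

In this section, $\|\cdot\|_2$ is the $L^2$ norm with respect to $Y$.

### D.1 Approximate independence and low degree

**Lemma D.1.** *Let $q$ be a polynomial of degree at most $k$, orthogonal to $1,P_1,\dots,P_r$, with $\|q\|_2\le1$. For Lipschitz $\phi:\mathbb R^r\to\mathbb R$ and $w\in\{1,q,q^2\}$,*
$$
\big|\mathbb E[\phi(P)w]-\mathbb E\phi(G)\,\mathbb Ew\big|\le Cd^{-a}\,\mathrm{Lip}(\phi).
$$

*Proof.* Tracelessness puts each $P_i$ in the $k$th Wiener chaos. Let $F$ lie in the chaos of order $l\le k$, with coefficient tensor $S$. By the product formula (Nourdin & Peccati, 2012, Section 2.7), $\langle\nabla P_i,\nabla F\rangle$ is a sum of chaos terms indexed by $1\le j\le l$. Their tensors are constant multiples of the symmetrized $j$-fold contractions of $T_i$ with $S$.

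For $j<k$, the contraction has Frobenius norm at most $d^{-a}\|S\|_F$. The only other term has $j=l=k$ and equals the constant $k\,\mathbb E[P_iF]$. Summing over chaoses, every polynomial $F$ of degree at most $k$ satisfies
$$
\big\|\langle\nabla P_i,\nabla F\rangle-k\,\mathbb E[P_iF]\big\|_2\le Cd^{-a}\|F\|_2.\tag{11}
$$

Stein's equation $\operatorname{tr}\nabla^2U-\langle z,\nabla U\rangle=\phi-\mathbb E\phi(G)$ has a solution whose first and second derivatives are bounded by $C\,\mathrm{Lip}(\phi)$ (ibid., Section 4.3). Gaussian integration by parts, in the form $\mathbb E[P_iF]=k^{-1}\mathbb E\langle\nabla P_i,\nabla F\rangle$, writes the difference in the lemma as
$$
\sum_{i,j}\mathbb E\Big[w\,\partial_{ij}U(P)\Big(\delta_{ij}-\frac{\langle\nabla P_i,\nabla P_j\rangle}k\Big)\Big]-\frac1k\sum_i\mathbb E\big[\partial_iU(P)\,\langle\nabla P_i,\nabla w\rangle\big].
$$
Apply Cauchy–Schwarz and (11) with $F=P_j$ and $F=q$. For $w=q^2$, use $\nabla w=2q\nabla q$ and the hypercontractive bound $\|q^2\|_2\le C$. ∎

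**Lemma D.2.** *Let $f$ belong to the RKHS of a continuous dot-product kernel on $\mathbb S^{d-1}$ with diagonal at most $L$, and let $l<d$. The part of $f$ of harmonic degree greater than $l$ has squared $L^2$ norm at most $L\|f\|_{\rm RKHS}^2/\binom d{l+1}$.*

*Proof.* The kernel has trace at most $L$. So its eigenvalue on each harmonic space is at most $L$ divided by the dimension of that space. These dimensions are nondecreasing in the degree, and the space of degree $l+1$ contains $\binom d{l+1}$ multilinear monomials. ∎

### D.2 Local loss controls global deviation

**Lemma D.3.** *For suitable constants, put $\lambda(x)=ct_0e^{-C|x|^2}$ and $\zeta=\varepsilon^{-C}d^{-a}$. Let $|x|\le1/\varepsilon$, $t\in[t_0,T]$ and $D=D_{x,t}(f)$.*

1. *If $\|f\|_{\mathcal H}^2\le d^{k+1/2}$, then $\mathcal L_{x,t}(f)\ge\mathcal L^\star_{x,t}+\lambda(x)D^2-\zeta(1+D^2)$.*
2. *If $D\le1$, then $\mathcal L_{x,t}(f)\le\mathcal L^\star_{x,t}+\zeta+\varepsilon^{-C}D$.*

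*Proof.* Fix $(x,t)$, and regard all predictors as functions of $y$.

*Polynomials.* A vector polynomial $F$ of degree at most $k$ can be written as
$$
F=f^{\rm aff}(x,P,t)+A'+B'P+q,
$$
where the coordinates of $q$ are orthogonal to $1,P_1,\dots,P_r$. Its deviation satisfies $D_F^2=|A'|^2+\|B'\|_F^2+\|q\|_2^2$.

Expand $\mathcal L_{x,t}(F)$ as a linear combination of terms $\mathbb E[\phi(P)w]$ with $w\in\{1,q_i,q_i^2\}$. The test functions have the form
$$
\phi(z)=\mathbb E_\Xi\big[\varphi_t(x-\alpha_tg(z,\Xi))\,u_1u_2\big],
$$
where each $u_i$ is $1$ or a coordinate of $z$ or of $g(z,\Xi)$. We have
$$
|z|+|g|\le C\alpha_t^{-1}\big(1+|x|+|x-\alpha_tg|\big).
$$
The Gaussian factor absorbs this growth, so $\mathrm{Lip}(\phi)\le\varepsilon^{-C}$.

Apply Lemma D.1 to each term. The terms linear in $q$ have mean zero in the resulting expression. The normal equations for $f^{\rm aff}$ remove the other cross terms. We obtain
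$$
\mathcal L_{x,t}(F)=\mathcal L^\star_{x,t}+\rho_t(x)\Big(|A'+B'\bar z|^2+\operatorname{tr}(B'\Sigma B'^\top)+\|q\|_2^2\Big)+O\big(\varepsilon^{-C}d^{-a}(1+D_F^2)\big).\tag{12}
$$
The expression in large parentheses is at least $c\sigma_t^2D_F^2/(1+|\bar z|^2)$. By Lemma C.1, the middle term of (12) is thus at least $2\lambda(x)D_F^2$.

*Perturbation.* Since $\varphi_t\le\varepsilon^{-C}$, any $f$ and $F$ satisfy
$$
|\mathcal L_{x,t}(f)-\mathcal L_{x,t}(F)|\le\varepsilon^{-C}\|f-F\|_2\big(1+\|f\|_2+\|F\|_2\big).\tag{13}
$$
Taking $F=f^{\rm aff}(x,P,t)$ in (12) and (13) proves item 2.

*Elements of $\mathcal H$.* At fixed $\psi$, the function $f$ lies in the RKHS of the kernel $\Theta(1-\beta+\beta\langle\omega,\omega'\rangle)$, with no larger norm. By Lemma D.2, it is within $Cd^{-1/4}$ in $L^2$ of its projection $\sum_{l\le k}F_l(\sqrt d\,\omega)$, where $F_l$ is a homogeneous harmonic polynomial of degree $l$.

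Put $F(y)=\sum_lF_l(y)$. The radius $|Y|$ is independent of $\omega$, and $\|(|Y|/\sqrt d)^l-1\|_2\le Cd^{-1/2}$. Therefore
$$
\|f-F\|_2\le Cd^{-1/4}(1+\|f\|_2)\le\varepsilon^{-C}d^{-1/4}(1+D).
$$
Combine this with (12), (13) and $2D_F^2\ge D^2-2\|f-F\|_2^2$. Since $a\le1/4$, item 1 follows. ∎

### D.3 A comparator of small norm

**Lemma D.4.** *Under the calibration of Section B.2, there is a deterministic $f^\circ\in\mathcal H$ with $\|f^\circ\|_{\mathcal H}^2\le\tau H$ and $\mathcal R(f^\circ)\le\mathcal R^\star+C\tau$.*

*Proof. Kernel coefficients.* The NTK is $\Theta=\Theta_{L-1}$, where $\Gamma_0(s)=\Theta_0(s)=s$ and
$$
\Gamma_i=\mathfrak a_1(\Gamma_{i-1}),\qquad \Theta_i=\Gamma_i+\Theta_{i-1}\,\mathfrak a_1'(\Gamma_{i-1}),\qquad \mathfrak a_1(s)=\frac{\sqrt{1-s^2}+s(\pi-\arccos s)}\pi .
$$
All these functions have nonnegative Taylor coefficients. We have $\mathfrak a_1(s)=1/\pi+s/2+\cdots$ and $\mathfrak a_1''(s)=1/(\pi\sqrt{1-s^2})$. So the coefficient of $s^i$ in $\mathfrak a_1$ is at least $c(1+i)^{-5/2}$ for even $i$.

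Coefficientwise, $\Theta\ge c\,\Gamma_2\ge c'\mathfrak a_1^2\ge c'(1/\pi+s/2)\mathfrak a_1$. Hence the coefficient of $s^i$ in $\Theta$ is at least $c(1+i)^{-5/2}$ for every $i$.

Let $\mathsf V(\psi,\psi')=\big((1+\langle\psi,\psi'\rangle)/2\big)^n$. Expand $\Theta\big((1-\beta)\langle\psi,\psi'\rangle+\beta\langle\omega,\omega'\rangle\big)$ by the binomial theorem, and note that $(1-\beta)^n\ge1/2$. In the positive-semidefinite order, this gives
$$
\Theta(\langle v,v'\rangle)\succeq n^{-C}\,\mathsf V(\psi,\psi')\big(1+\langle\omega,\omega'\rangle^k\big).\tag{14}
$$

*Coefficient functions.* Write $f^{\rm aff}=A+Bz$, and let $\Omega=\{|x|\le R_2\}\times\{t_1,\dots,t_M\}$. On $\Omega$, the entries of $A$ and $B$ are bounded by $CR_2$. They are also $\varepsilon^{-C}$-Lipschitz as functions of $\psi$, by Lemma C.1 and the spacing of the grid. Extend each entry to $\mathbb S^{p+1}$ with the same two bounds.

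Smooth each extended entry $F$ by
$$
F^\circ(\psi)=Z^{-1}\int\mathsf V(\psi,\psi')F(\psi')\,d\psi',\qquad Z=\int\mathsf V(\psi,\psi')\,d\psi',
$$
using the uniform probability measure. The variable $(1+\langle\psi,\psi'\rangle)/2$ has the $\mathrm{Beta}(\frac{p+1}2,\frac{p+1}2)$ law. It follows that
$$
Z\ge cn^{-(p+1)/2},\qquad Z^{-1}\int\mathsf V(\psi,\psi')|\psi-\psi'|^2\,d\psi'\le C/n .
$$
Consequently $\|F^\circ-F\|_\infty\le\varepsilon^{-C}n^{-1/2}\le\tau^2$ for large $c_2$. The norm of $F^\circ$ in the RKHS of $\mathsf V$ is at most $CR_2/Z$.

*Norm and risk.* Put $f^\circ=A^\circ(\psi)+B^\circ(\psi)P(\sqrt d\,\omega)$. In the RKHS of $\langle\omega,\omega'\rangle^k$, the function $P_i(\sqrt d\,\omega)$ has squared norm at most $d^k\|T_i\|_F^2=d^k/k!$. By (14), $\|f^\circ\|_{\mathcal H}^2\le n^Cd^k$, which is at most $\tau H$ for large $c_3$.

On $\Omega$ we have $D_{x,t}(f^\circ)\le C(\tau^2+d^{-1/2})$. By item 2 of Lemma D.3, this region contributes at most $\mathcal R^\star+\varepsilon^{-C}\tau^2\le\mathcal R^\star+\tau$ to the risk. By Cauchy–Schwarz and hypercontractivity, its complement contributes at most $CR_2^2\,\mathbb P(|X_t|>R_2)^{1/2}\le C\tau$. ∎

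### D.4 An oracle inequality for gradient descent

**Lemma D.5.** *Let $N\ge CH\tau^{-3}\log(H/\tau)$, and let $f^\circ$ be as in Lemma D.4. With probability at least $1-\tau$,*
$$
\|f^\infty\|_{\mathcal H}^2\le CH,\qquad \mathcal R(f^\infty)\le\mathcal R(f^\circ)+C\tau .
$$

*Proof.* Let $\widehat{\mathcal R}$ be the empirical risk, and let $\|f\|_{\rm tr}$ be the $L^2$ norm under the training law. We first show that, with probability at least $1-\tau$,
$$
|\widehat{\mathcal R}(f)-\mathcal R(f)|\le C\tau\big(1+\|f\|_{\rm tr}^2+\|f\|_{\mathcal H}^2/H\big)\qquad\text{for all }f\in\mathcal H.\tag{15}
$$
Let $\Phi_i$ be the kernel feature of the $i$th input, and let $\mathsf C=\mathbb E[\Phi_i\otimes\Phi_i]$. We treat the three parts of the squared loss separately.

- *Quadratic part.* The vectors $(\mathsf C+H^{-1})^{-1/2}\Phi_i$ have squared norm at most $LH$. Their second-moment operator has norm at most one and trace at most $LH$. Apply the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.3.1), extended to Hilbert space as in Lemma E.20 of Anonymous (2026). The empirical second moment is within $\tau$ of its mean in operator norm, except with probability $CH\exp(-cN\tau^2/H)\le\tau/3$.
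- *Linear part.* The average of $X_{0,i}\otimes\Phi_i$ has mean squared deviation at most $C/N$. By Markov's inequality, its deviation is at most $\tau/\sqrt H$, except with probability $\tau/3$.
- *Constant part.* Since $\mathbb E|X_0|^4\le C$, the average of $|X_{0,i}|^2$ is within $\tau$ of its mean, except with probability $\tau/3$.

These three bounds prove (15).

The functional $\widehat{\mathcal R}/2$ is convex and $L$-smooth, and $\eta\le1/L$. Summing the usual one-step inequality for gradient descent gives, for every $f\in\mathcal H$,
$$
\widehat{\mathcal R}(f^\infty)+\frac{\|f^\infty-f\|_{\mathcal H}^2}H\le\widehat{\mathcal R}(f)+\frac{\|f\|_{\mathcal H}^2}H .
$$
Taking $f=0$ gives $\widehat{\mathcal R}(f^\infty)\le C$ and $\|f^\infty\|_{\mathcal H}^2\le CH$. Since $\|f\|_{\rm tr}^2\le2\mathcal R(f)+C$, (15) then gives $\|f^\infty\|_{\rm tr}\le C$. Also $\|f^\circ\|_{\rm tr}\le C$, because $\mathcal R(f^\circ)\le C$. Now take $f=f^\circ$ and apply (15) to both predictors. ∎

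## E LOWER BOUNDS FOR REGRESSION

**Lemma E.1.** *Let $\theta$ be sufficiently small and $1\le l\le\theta^{-1/15}$. For every polynomial $q$ of degree at most $l$, the set $\{z\in[-1,1]:|q(z)-g_*(z)|>\theta\}$ has Lebesgue measure greater than $\theta$.*

*Proof.* Suppose not. Then every point of $[-1,1]$ is within $2\theta$ of a point where $|q-g_*|\le\theta$. Let $S=\sup_{[-1,1]}|q|$. Markov's polynomial inequality gives $|q'|\le l^2S$. Hence $S\le2+2\theta l^2S$, and so $S\le4$. It follows that $|q-g_*|\le13l^2\theta$ and $|q'''|\le4l^6$ on $[-1,1]$.

Take the third difference at the points $-2s,-s,0,s$, with $s=1/(16l^6)$. It equals $s^2/2$ for $g_*$, and it is at most $4l^6s^3=s^2/4$ in absolute value for $q$. Thus $s^2/4\le104\,l^2\theta$. This gives $\theta\ge cl^{-14}\ge c\theta^{14/15}$, which is false for small $\theta$. ∎

**Proof of Theorem 2.** Apply Lemma E.1 with $\theta=\sqrt\varepsilon$ and $l=\lfloor\varepsilon^{-1/30}\rfloor$. With $c=1/31$ and small $\varepsilon$, we have $Q\le d^{l/4}$.

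*Part 1.* Let $F_u$ be the part of $g_*(\langle u,\cdot\rangle)$ of Hermite degree greater than $l$, and put $b=\|F_u\|_2^2$. Lemma E.1 gives $b\ge c'\varepsilon^{3/2}$. The Hermite expansion gives $|\langle F_u,F_{u'}\rangle|\le b\,|\langle u,u'\rangle|^l$.

For independent uniform $u,u'$, we have $\mathbb E\langle u,u'\rangle^{2l}\le(2l/d)^l$. So the operator $\mathbb E_u[F_u\otimes F_u]$ has Hilbert–Schmidt norm at most $b(2l/d)^{l/2}$.

Project $\mathcal V$ onto the Hermite degrees greater than $l$. On average over $u$, the resulting space captures at most
$$
Q\,b\,(2l/d)^{l/2}\le b\,(4l^2/d)^{l/4}\le b/2
$$
of the squared norm of $F_u$. The mean squared error is therefore at least $b/2>\varepsilon^2$.

*Part 2.* Let $q$ be the part of $f$ of harmonic degree at most $l$. Since $\binom d{l+1}\ge d^{l/2}$, Lemma D.2 gives $\|f-q\|_2^2\le Ld^{-l/4}\le\varepsilon^3$. Hence $\mathbb P(|f-q|>\varepsilon)\le\varepsilon$.

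Write $Y=zu+\sqrt{\varrho^2-z^2}\,w$, where $\varrho=|Y|$ and $w$ is a uniform unit vector orthogonal to $u$. Given $\varrho$ and $w$, the average of $q(Y/\varrho)$ over the two signs of $w$ is a polynomial in $z$ of degree at most $l$. Whenever this average misses $g_*(z)$ by more than $\sqrt\varepsilon$, so does one of the two values.

With probability at least $1/2$, we have $\varrho\in[\sqrt d/2,2\sqrt d]$. For such $\varrho$, the conditional density of $z$ is bounded below on $[-1,1]$. Lemma E.1 therefore gives
$$
\mathbb P\big(|q(Y/|Y|)-X_0|>\sqrt\varepsilon,\ |z|\le1\big)\ge c'\sqrt\varepsilon .
$$
So $|f-X_0|>\sqrt\varepsilon-\varepsilon$ and $|z|\le1$ hold together with probability at least $c'\sqrt\varepsilon-\varepsilon$. For small $\varepsilon$, both quantities exceed $2\varepsilon$. ∎
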